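# The Cost of Computing the Salient Clusters of a Kernel Density Estimate

Claude

*Autonomous unpublished manuscript*

> We determine how long it takes to compute the cluster tree of a Gaussian kernel density estimate on $n$ points in arbitrary dimension. Let $h$ be the bandwidth, suppose the tree must resolve all $(\sigma,1/2)$ separated clusters, and put $\kappa=h\sqrt{\log n}/\sigma$. We give an algorithm that runs in time $n^{O(\log(2+\kappa))}$ and is correct at every density level. Under the Gap Exponential Time Hypothesis this exponent is optimal up to a constant factor, for $\kappa$ ranging from a large constant to $\sqrt{\log n}$. In particular, at $\sigma=h$ the cost is $n^{\Theta(\log\log n)}$. For samples near a $d$-dimensional manifold, $d$ takes the place of $\log n$. For the ball kernel we locate the threshold for polynomial time: $\sigma$ must be at least a constant multiple of $h$.

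## 1 Introduction

Let $\mathbf X=\{X_1,\dots,X_n\}\subset\mathbb R^D$ and let $f$ be a kernel density estimate built from $\mathbf X$. The connected components of the sets $\{f\ge\lambda\}$ form a hierarchy, the *cluster tree* of $f$. It is the plug-in estimator of Hartigan's population tree [3].

Balakrishnan, Narayanan, Rinaldo, Singh and Wasserman [1] showed that this estimator recovers salient clusters, both for full dimensional densities and on manifolds. Their guarantees for it are statistical only, and they leave aside the problem of computing its level sets. A grid is out of the question when $D$ is large. A graph on the sample can give the wrong tree, because the best route between two sample points may pass far from all the data.

This paper asks what the computation costs when, as in [1], only salient clusters have to be found. The answer is governed by the ratio $\kappa$ between the radius of the kernel and the salience scale $\sigma$. For the Gaussian kernel the relevant radius is $h\sqrt{\log n}$.

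The upper bound comes from a geometric fact. One step of mean shift from a point $y$ certifies that a whole ball lies above the level of $y$. We show that a small random set meets all the balls that matter, whatever the dimension. The lower bound comes from the observation that a merge in the tree solves a *constrained* optimization problem. One cluster is shaped like the feasible set, and a second cluster reaches it only where the objective is large.

### 1.1 Contributions

1. We give a randomized algorithm that resolves the salient clusters of a Gaussian kernel density estimate in time $n^{O(\log(2+\kappa))}$. It makes no assumption on the sample, the dimension or the level. It also finds all merge levels within a factor $e^{\Delta}$ in time $n^{O(\log(2+(\log n)/\Delta))}$.
2. We prove matching lower bounds under Gap-ETH. They apply to all algorithms, and already to the shape of the tree on three given sample points.
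3. We show that near a $d$-dimensional manifold the running time is polynomial in $n$ and $D$, with a factor depending on $d$.
4. For radially non-increasing kernels of bounded support we give a deterministic algorithm that is polynomial when $h=O(\sigma)$. For the ball kernel used in [1], this condition is also necessary.

### 1.2 Related Work

The notion of salience is due to Chaudhuri and Dasgupta [2], and merge heights were proposed as a measure of accuracy in [5]. The graph-based procedures of [1, 2, 7, 8] estimate population clusters from a sample that fills them. They do not compute the tree of a given kernel estimate, which is the object used for inference in [6]. Stuetzle and Nugent [4] approximate that tree by weighting the segment between two sample points by the minimum of $f$ along it. Our algorithm applies their procedure to an enlarged vertex set.

Earlier dimension-free guarantees that we know of concern only the top of the tree, the mode. For constant relative error and the Gaussian kernel, Lee et al. [9] obtain time $(\log n)^{O(\log^3n)}$. Luo, Musco and Widdershoven [10] note that the approximate centers of Shenmaier [11] give $n^{O(\log n)}$. They prove that finding the mode is NP-hard for the ball kernel, and they report no lower bound for the Gaussian kernel.

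Several of our tools are classical: the mean shift inequality [12], Maurey's approximation of a mean by a short average [13], and Minty's parametrization of a monotone map [14]. Grouping Boolean variables into blocks is a standard route to slightly superexponential lower bounds [15].

## 2 Background and Assumptions

We take $n\ge2$. Normalization does not affect the tree, so we write
$$f(z)=\sum_{i=1}^nK\Big(\frac{z-X_i}{h}\Big),\qquad \phi=\log f .$$
The *Gaussian kernel* is $K(x)=e^{-\|x\|^2/2}$ and the *ball kernel* is $K(x)=\mathbb I(\|x\|\le1)$. We denote by $A_\sigma$ the set of points at distance at most $\sigma$ from a set $A$.

**Definition 1.** Path-connected sets $A,A'\subset\mathbb R^D$ are *$(\sigma,\epsilon)$ separated* if there is a set $S$ that meets every path from $A$ to $A'$ and satisfies
$$\sup_{S_\sigma}f<(1-\epsilon)\inf_{A_\sigma\cup A'_\sigma}f .$$

A *tree* on $\mathbf X$ is a family of subsets, called clusters, that includes $\mathbf X$ and in which any two members are nested or disjoint.

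**Definition 2.** A tree is *$(\sigma,\epsilon)$ correct* if, for all $(\sigma,\epsilon)$ separated $A,A'$ that meet $\mathbf X$, the smallest clusters containing $A\cap\mathbf X$ and $A'\cap\mathbf X$ are disjoint.

These are the requirements of [1, 2], applied to the function $f$ itself. We also consider the *merge height*
$$H(x,x')=\sup_\gamma\ \min_{y\in\gamma}\phi(y),$$
where $\gamma$ ranges over paths from $x$ to $x'$. An additive error $\Delta$ in $H$ is a factor $e^\Delta$ in the density level.

Inputs are rational and $L$ is their total length in bits. The letter $C$ denotes universal constants. The lower bounds, and only they, use the following hypothesis.

**Assumption 1 (Gap-ETH).** There are constants $b_0,\gamma_0,\alpha_0>0$ with the following property. Consider CNF formulas in $N$ variables with at most three literals per clause, each variable occurring in at least one and at most $b_0$ clauses. No randomized algorithm running in time $O(2^{\alpha_0N})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

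The hypothesis was introduced in [16, 17], and we use the randomized form of [18]. The bound on occurrences follows from the usual form, with $O(N)$ clauses, by the linear-size reduction of [19].

## 3 Clustering with the Gaussian Kernel

**Theorem 3.** *For the Gaussian kernel there is a randomized algorithm that, for every sample in every dimension, performs either of the following tasks with probability at least $0.99$.*

*(a) Given $\sigma\ge0$ and $0<\epsilon<1$, it returns a $(\sigma,\epsilon)$ correct tree in time*
$$n^{C\log\left(2+\frac{\log n}{\sigma^2/h^2+\epsilon}\right)}\,\mathrm{poly}(L,1/\epsilon).$$

*(b) Given $\Delta>0$, it returns $\hat H$ with $H-\Delta\le\hat H\le H$ on all pairs of sample points, in time*
$$n^{C\log\left(2+\frac{\log n}{\Delta}\right)}\,\mathrm{poly}(L,1/\Delta).$$

We make three remarks.

1. The time in (a) is polynomial when $\sigma$ is a fixed multiple of $h\sqrt{\log n}$. For fixed $\epsilon$ it is at most $n^{O(\log\log n)}\mathrm{poly}(L)$, even if $\sigma=0$.
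2. Part (b) approximates all merge levels within a factor $n^\delta$ in time $n^{O(\log(1/\delta))}\mathrm{poly}(L)$, for $0<\delta\le1/2$.
3. Merge levels can be exponentially small in $n$. An additive approximation of $f$ says nothing about such merges, and the theorem covers them too.

For the rest of this section we rescale so that $h=1$. Each $y\in\mathbb R^D$ defines a probability distribution on the sample, its mean, and a step length:
$$w_y(i)=\frac{e^{-\|y-X_i\|^2/2}}{f(y)},\qquad \mu(y)=\mathbb E_yX,\qquad g(y)=\|\mu(y)-y\| .$$
Here $\mathbb E_y$ is the expectation when $X=X_i$ with probability $w_y(i)$. Differentiation gives $\nabla\phi(y)=\mu(y)-y$ and $\nabla^2\phi(y)=\mathrm{Cov}_y(X)-I$.

The *frame* of a pair $(i,j)$ consists of the midpoint $c$ of $X_i$ and $X_j$, the unit vector $e$ along $X_j-X_i$, and the projection $\Pi=I-ee^\top$. If $X_i=X_j$, then $e$ is the first coordinate vector. The algorithm is given in Figure 1.

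> **Figure 1: Single linkage on an enlarged sample.**
>
> The parameters are $V\ge1$ and $r,\eta>0$. Let $r_l=21\sqrt V\,2^{-l}$, let $J\ge0$ be the least index with $r_J\le r/6$, and let $p=n^{-2}(J+1)^{-1}e^{-C_0VJ}$ with $C_0=2\cdot10^4$.
>
> 1. Generate $\lceil p^{-1}\log(100/p)\rceil$ independent points, each as follows.
>    - Choose a pair $(i,j)$ and an index $l_*\in\{0,\dots,J\}$ uniformly. Take the frame $(c,e,\Pi)$ of the pair and set $u_0=c$.
>    - For $l=0,\dots,l_*-1$, solve $z+\mu(z)=2u_l$. Let $\bar X$ be the average of $k_l=\lceil32V/r_l^2\rceil$ independent draws from $w_z$, and let $s$ be uniform on $\{-4,\dots,4\}$. Set $u_{l+1}=\Pi\bar X+(\langle u_l,e\rangle+sr_l/4)\,e$.
>    - Keep $u_{l_*}$.
> 2. Let $Z$ consist of these points, the sample, and the points $c\pm5\sqrt V\,e$ of all frames.
> 3. Give each pair $z,z'\in Z$ a weight between $\min_{[z,z']}\phi-\eta$ and $\min_{[z,z']}\phi$.
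> 4. Let $\hat H(x,x')$ be the largest $t$ such that edges of weight at least $t$ connect $x$ to $x'$. Return $\hat H$ and the tree it induces on $\mathbf X$.

### 3.1 Technical results

**Lemma 4 (Mean shift).** *For all $y,z$,*
$$\phi(z)\ge\phi(y)+\tfrac12g(y)^2-\tfrac12\|z-\mu(y)\|^2 .$$

*Proof.* We have $\phi(z)-\phi(y)=\log\mathbb E_y\exp\{(\|X-y\|^2-\|X-z\|^2)/2\}$. Apply Jensen's inequality. ∎

The proof applies to any mixture of the kernels with a compactly supported mixing measure.

Nearby points need not have nearby distributions $w_y$, since $\mathrm{Cov}_y(X)$ can be large. The change of variable in the next lemma removes this difficulty.

**Lemma 5 (Divergence).** *For each $u$, the equation $z+\mu(z)=2u$ has a unique solution $z$. For every $y$,*
$$\mathrm{KL}(w_y\,\|\,w_z)\le\big\|\tfrac12(y+\mu(y))-u\big\|^2 .$$

*Proof.* The equation says that $z$ is stationary for $\phi(z)+\|z\|^2-2\langle u,z\rangle$, whose Hessian is at least $I$. This gives existence and uniqueness. Next, $\log(w_y(i)/w_z(i))$ equals $\langle y-z,X_i\rangle$ plus a term independent of $i$. Therefore
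$$\mathrm{KL}(w_y\|w_z)+\mathrm{KL}(w_z\|w_y)=\langle y-z,\mu(y)-\mu(z)\rangle\le\tfrac14\|y-z+\mu(y)-\mu(z)\|^2 ,$$
and the right side is the stated bound. ∎

Let $\rho(y)=\max\{g(y),r\}$, and let $\mathcal B(y)$ be the open ball with center $\mu(y)$ and radius $\rho(y)$. Call $y$ *$V$-tame* if some frame satisfies
$$\|y-c\|^2\le V\qquad\text{and}\qquad\mathbb E_y\|\Pi(X-c)\|^2\le V .$$
Taking $X_i=X_j$ to be the sample point nearest to $y$ shows that
$$\mathbb E_y\|X-y\|^2\le V/4\quad\Longrightarrow\quad y\text{ is }V\text{-tame}.\tag{1}$$

**Lemma 6 (Hitting set).** *The set $Z$ has at most $Cn^3(2+V/r^2)^{CV}$ points. With probability at least $0.99$, it meets $\mathcal B(y)$ for every $V$-tame $y$.*

*Proof.* The size bound follows from $J\le C\log(2+V/r^2)$. Fix a tame $y$ and its frame, and abbreviate $\mu=\mu(y)$, $g=g(y)$, $\rho=\rho(y)$.

*Long steps.* Suppose $g>20\sqrt V$. Write $\mu-c=\alpha e+v$ with $v\perp e$. Tameness gives $\|v\|\le\sqrt V$ and $18\sqrt V\le|\alpha|\le g+\sqrt V$. The point $c+5\sqrt V\,\mathrm{sign}(\alpha)e$ of $Z$ is then within $|\alpha|-4\sqrt V<g$ of $\mu$.

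*Short steps.* Suppose $g\le20\sqrt V$, and let $\mathcal B'(y)$ be the closed ball of radius $\rho/6$ about $\mu$. We claim that one point from Step 1 falls in $\mathcal B'(y)$ with probability at least $p$.

With probability at least $n^{-2}(J+1)^{-1}$, the algorithm chooses the frame of $y$, and $l_*$ is the least index with $r_{l_*}\le\rho/6$. Then $\|u_0-\mu\|\le r_0$. Suppose that $l<l_*$ and $\|u_l-\mu\|\le r_l$. Since $g<6r_l$, the point $(y+\mu)/2$ is within $4r_l$ of $u_l$. Lemma 5 gives
$$k_l\,\mathrm{KL}(w_y\|w_z)\le16k_lr_l^2\le16(32V+r_0^2)\le8000V .$$

Consider the event $E=\{\|\Pi(\bar X-\mu)\|\le r_l/4\}$. If the draws came from $w_y$, the mean squared error would be at most $V/k_l\le r_l^2/32$, so $E$ would have probability at least $1/2$. For any two laws, the data processing inequality gives
$$\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2 .$$
So with draws from $w_z$, the event $E$ has probability at least $\frac14e^{-16000V}$.

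Independently, with probability at least $1/9$, the choice of $s$ makes $|\langle u_{l+1}-\mu,e\rangle|\le r_l/8$. Hence $\|u_{l+1}-\mu\|\le r_{l+1}$ with conditional probability at least $e^{-C_0V}$. The claim follows by induction.

*Uniformity.* Select balls greedily from the family of all such $\mathcal B'(y)$. At each stage, among the balls disjoint from those already selected, take one whose radius is at most twice the infimum. The selected balls are disjoint and each has probability at least $p$, so there are at most $1/p$ of them. By a union bound, $Z$ meets all of them with probability at least $0.99$.

Every $\mathcal B'(y)$ meets a selected ball, and the first one it meets has radius at most $\rho(y)/3$. That ball lies within $5\rho(y)/6$ of $\mu(y)$, and hence inside $\mathcal B(y)$. ∎

### 3.2 Separation and Connectedness

Let $\ell=\log(10n)$ and take $V=2100\,\ell$.

**Lemma 7 (Separation).** *We always have $\hat H\le H$.*

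*Proof.* A chain of edges of weight at least $t$ is a polygonal path in $\{\phi\ge t\}$. ∎

**Lemma 8 (Connectedness).** *Suppose $Z$ meets $\mathcal B(y)$ for every $V$-tame $y$. Then for every path $\gamma$ between sample points $x$ and $x'$,*
$$\hat H(x,x')\ge\max\Big\{\min_\gamma\phi-\frac{r^2}2,\ \min_{\gamma_{2r}}\phi\Big\}-\eta .$$

*Proof.* Let $t=\min_\gamma\phi$, and let $t_*\le t$ be the maximum in the statement. Call two points of $Z$ *linked* if a polygonal path with vertices in $Z$ joins them inside $\{\phi\ge t_*\}$. We must show that $x$ and $x'$ are linked.

For each $y\in\gamma$, we have $\phi\ge t_*$ on the closure of $\mathcal B(y)$. Indeed, if $g(y)\ge r$, then Lemma 4 gives $\phi\ge t$ there. If $g(y)<r$, then Lemma 4 gives $\phi\ge t-r^2/2$, and the ball also lies in $\gamma_{2r}$.

By convexity, the points of $Z$ in a single ball $\mathcal B(y)$ are linked to each other. The condition $z\in\mathcal B(y)$ is open in $y$. So along a stretch of tame points, the linkage class of $Z\cap\mathcal B(y)$ is locally constant. This proves:

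$(*)$ *If a subpath of $\gamma$ from $y$ to $y'$ consists of tame points, then the points of $Z\cap\mathcal B(y)$ are linked to those of $Z\cap\mathcal B(y')$.*

*High levels.* Suppose $t\ge-250\ell$. For $y\in\gamma$,
$$\mathbb E_y\|X-y\|^2=2\sum_iw_y(i)\log\frac1{w_y(i)}-2\phi(y)\le502\ell .$$
By (1) the whole path is tame. Each endpoint lies in the closure of its own ball, so $(*)$ finishes this case.

*Low levels.* Suppose $t=-R^2/2$ with $R^2>500\ell$, and suppose that $x'$ is not linked to $x$. Let $I$ index the sample points linked to $x$, and let $I'$ index the rest. On a segment of length at most $2R$ between sample points we have $\phi\ge t$. Hence
$$\|X_k-X_{k'}\|>2R\qquad(k\in I,\ k'\in I').\tag{2}$$

Let $\theta(y)=w_y(I')$. By (2), both $\theta(x)$ and $1-\theta(x')$ are at most $ne^{-2R^2}<1/10$. So there is a subpath along which $\theta$ passes from $1/10$ to $9/10$ and stays between these values. We show that it is tame.

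Fix $y$ on this subpath and put $a_k=\|X_k-y\|^2-R^2$. Since $\phi(y)\ge t$, we have $a_k\le2\log(1/w_y(k))$. It follows that $\sum_kw_y(k)a_k\le2\ell$. Also, both $I$ and $I'$ contain an index of weight at least $1/(10n)$, so there are $i\in I$ and $j\in I'$ with $a_i,a_j\le2\ell$.

The parallelogram law and (2) give
$$\|X_k+X_{k'}-2y\|^2\le2a_k+2a_{k'}\qquad(k\in I,\ k'\in I').$$
In the frame of $(i,j)$ we therefore have $\|y-c\|^2\le2\ell$. For $k\in I$,
$$\|X_k-X_i\|^2\le2\|X_k+X_j-2y\|^2+2\|X_i+X_j-2y\|^2\le4a_k+24\ell ,$$
and the same bound holds for $\|X_k-X_j\|^2$ when $k\in I'$. Averaging gives
$$\sum_{k\in I}w_y(k)\|X_k-X_i\|^2+\sum_{k\in I'}w_y(k)\|X_k-X_j\|^2\le32\ell .\tag{3}$$
Since $\Pi(X_i-c)=\Pi(X_j-c)=0$, the point $y$ is tame.

By (3), $\mu(y)$ is within $\sqrt{32\ell}$ of $(1-\theta)X_i+\theta X_j$. Put $s=\|X_i-X_j\|$, so that $s>44\sqrt\ell$. At the start of the subpath, where $\theta=1/10$,
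$$\|\mu(y)-X_i\|\le0.1s+\sqrt{32\ell}<0.4s-\sqrt{32\ell}-\sqrt{2\ell}\le g(y).$$
Thus the first ball contains a sample point indexed by $I$. By symmetry, the last ball contains one indexed by $I'$. By $(*)$ these two points are linked, a contradiction. ∎

*Proof of Theorem 3.* For (b), take $r=\sqrt\Delta$ and $\eta=\Delta/2$, and apply Lemmas 6–8.

For (a), take $r=\max\{\sigma/2,\sqrt\epsilon\}$ and $\eta=\epsilon/2$. Let $A,A'$ be $(\sigma,\epsilon)$ separated and put $\lambda=\inf_{A_\sigma\cup A'_\sigma}f$. For either value of $r$, Lemma 8 gives $\hat H\ge\log\lambda-\epsilon$ for two sample points in $A$, and likewise in $A'$. For a point in $A$ and a point in $A'$, Lemma 7 gives
$$\hat H<\log\lambda+\log(1-\epsilon)<\log\lambda-\epsilon .$$
So $A\cap\mathbf X$ and $A'\cap\mathbf X$ lie in two distinct clusters at level $\log\lambda-\epsilon$.

The running time is polynomial in $|Z|$, $L$, $1/r$ and $1/\eta$; see Section 7.1. ∎

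## 4 A lower bound instance for all algorithms

Call an integer-valued function $\kappa(n)$ *regular* if it is non-decreasing, is computable in time $\mathrm{poly}(n)$, and satisfies $\kappa(n^2)\le\kappa(n)^2$ for large $n$. Constants and $\lfloor\sqrt{\log n}\rfloor$ are examples.

**Theorem 9.** *Under Assumption 1 there are constants $c,\kappa_0>0$ such that the following holds. Let $\kappa$ be regular, with $\kappa_0\le\kappa(n)\le\sqrt{\log n}$ for large $n$. For the Gaussian kernel, no randomized algorithm running in time $O(L^{c\log\kappa})$ performs either of these tasks on all inputs with probability $0.9$:*

*(a) returning a $(\sigma,1/2)$ correct tree for $\sigma=h\sqrt{\log n}/\kappa$;*

*(b) approximating the merge heights of sample points within $\Delta=(\log n)/\kappa^2$.*

The hard instances have $D=O(\log n)$ and $n\le L\le n^3$. So both parts of Theorem 3 have the right exponent, up to a constant factor. For example, approximating merge levels within $\exp((\log n)^{0.99})$ costs $n^{\Theta(\log\log n)}$, and so does approximating them within $1+1/\log n$.

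### 4.1 The construction

Take a formula as in Assumption 1, with $N$ variables and $N_c$ clauses. For a large integer $m$, put $n=\lceil e^{20m}\rceil+3$, and let $q$ be the largest power of two with $q^9\le\kappa(n)$. Choose the least $m$ with $m\log_2q\ge N$. Regularity gives $m\log_2q\le8N$.

By taking $\kappa_0$ large, we may assume throughout that $q$ exceeds any fixed constant. Then
$$m/3\le N_c\le b_0m\log_2q,\qquad q^{18}\le21m .\tag{4}$$
Split the variables into $m$ blocks of $\log_2q$ variables each, adding dummy variables if necessary. Block $j$ is represented by a coordinate $z_j\in\mathbb R^2$. Its $q$ assignments are represented by equally spaced unit vectors $\omega_1,\dots,\omega_q$. We take $h=1$.

**The feasible set.** Averaging the kernel over the circle of radius $2$ in $\mathbb R^2$ gives the function $e^{-2+\chi(\|z_j\|)}$. Here $\chi(s)=-s^2/2+\log I_0(2s)$ and $I_0$ is the modified Bessel function. In Section 7.2 we check that there are constants $s_0\in(0,2]$ and $c_0\in(0,1/2]$ with
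$$\chi(s)\le\chi(s_0)-c_0(s-s_0)^2\qquad(s\ge0).\tag{5}$$
Let $T=\{z\in\mathbb R^{2m}:\|z_j\|=s_0\text{ for all }j\}$, a torus, and let $\delta(z)=\mathrm{dist}(z,T)$.

**The objective.** Put
$$E_{j,a}(z)=\exp\{q^3(\langle z_j,\omega_a\rangle-s_0)\}.$$
A clause involves at most three blocks. Its *score* is $\sum\prod_jE_{j,a_j}(z)$, where the product is over those blocks and the sum is over their joint assignments that satisfy the clause.

Divide the clauses into $k=\lceil N_c/q^7\rceil$ nonempty groups of size at most $q^7$. Let $\Psi(z)$ be the product, over the groups, of the average score in the group. Write $\beta=q^{-8}$.

**Lemma 10.** *We can write $\Psi(z)=\sum_\alpha c_\alpha e^{\langle z,v_\alpha\rangle}$ with at most $e^m$ terms, where $c_\alpha>0$, $\sum c_\alpha\le1$ and $\|v_\alpha\|\le\sqrt m$. In particular, $\log\Psi$ is $\sqrt m$-Lipschitz. Moreover:*

1. *On $T$, we have $-m\le\log\Psi\le\beta^2m$.*
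2. *If the formula is satisfiable, then $\Psi(z_*)\ge1$ for some $z_*\in T$.*
3. *If every assignment violates at least $\gamma_0N_c$ clauses, then $\log\Psi\le-\beta m$ on $T$.*

*Proof.* By (4), $k\le2b_0mq^{-7}\log_2q$. Expanding the product gives at most $q^{10k}\le e^m$ terms. Each score is at most $q^3e^{-s_0q^3}\le1$ at the origin, so $\sum c_\alpha=\Psi(0)\le1$.

Each $v_\alpha$ is a sum of at most $3k$ vectors of norm $q^3$. Each of these is supported on one block, and at most $b_0\log_2q$ of them share a block. Thus
$$\|v_\alpha\|^2\le3kq^6\,b_0\log_2q\le6b_0^2m(\log_2q)^2/q\le m .$$

On $T$ each score is at least $e^{-12q^3}$, so $\log\Psi\ge-12q^3k\ge-m$. For part 2, take the point $z_*$ with coordinates $s_0\omega_{a_j}$, where $(a_j)$ is a satisfying assignment. Every score is then at least $1$.

For the upper bounds, let $z\in T$ and round each $z_j$ to a nearest direction $\omega_a$. This defines an assignment. We have $E_{j,a}\le1$ for all $a$. Every direction other than the rounded one makes an angle at least $\pi/q$ with $z_j$, and so has $E_{j,a}\le e^{-2s_0q}$.

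Let $\zeta=q^3e^{-2s_0q}$. A satisfied clause therefore scores at most $1+\zeta$, and a violated clause at most $\zeta$. Using $\log x\le x-1$,
$$\log\Psi(z)\le k\zeta-q^{-7}\cdot\#\{\text{violated clauses}\}.$$
Finally, $k\zeta\le\beta^2m$, and $\gamma_0N_cq^{-7}\ge2\beta m$ by (4). ∎

**The mixture.** Define the constants $c_1=c_0/128$ and $\xi=\sqrt{c_1/40}$, and the three lengths
$$b=\beta\sqrt m/6,\qquad a=\xi b,\qquad\sigma_1=\xi a .$$
Fix $z_0\in T$ and mark three points of $\mathbb R^{2m}\times\mathbb R$:
$$x_1=(z_0,0),\qquad x_2=(z_0,3\sqrt m),\qquad x_3=(z_0,-a).$$
Let $F=F_1+F_2+F_3$, where
$$\begin{aligned}
F_1(z,t)&=\exp\Big\{\sum_j\big(\chi(\|z_j\|)-\chi(s_0)\big)-\frac{t^2}2\Big\},\\
F_2(z,t)&=\Psi(z)\exp\Big\{\frac{s_0^2m-\|z\|^2}2+3\sqrt m\,t-\frac{t^2}2\Big\},\\
F_3(z,t)&=\exp\{-\|(z,t)-x_3\|^2/2\}.
\end{aligned}$$

The first term has a flat ridge along $T\times\{0\}$. The second is a steep hill whose foot reaches this ridge only where $\Psi$ is large. The third joins the ridge at an intermediate level and serves as a reference.

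Completing squares and using Lemma 10, we can write $F(x)=\int e^{-\|x-Y\|^2/2}\,\nu(dY)$ for a positive measure $\nu$ of total mass
$$|\nu|\le e^{2m}+e^{7m}+1\le3e^{7m}.\tag{6}$$
It is a uniform measure on a torus plus at most $e^m+1$ explicit atoms.

### 4.2 The two possible trees

For later use we allow extra coordinates $w$ and put $G(z,t,w)=F(z,t)e^{-\|w\|^2/2}$. The marked points have $w=0$. For Theorem 9 there are no extra coordinates.

**Lemma 11.** *Let $\tilde f$ be any function with*
$$G/2-e^{-m}\le\tilde f\le2G+e^{-m}.\tag{7}$$
*There are path-connected sets $A,A'$ and a set $S$ meeting every path between them, such that*
$$\inf_{A_{\sigma_1}\cup A'_{\sigma_1}}\tilde f>e^{c_1a^2/4}\sup_{S_{\sigma_1}}\tilde f .$$
*If the formula is satisfiable, then $x_1,x_2\in A$ and $x_3\in A'$. If every assignment violates at least $\gamma_0N_c$ clauses, then $x_1,x_3\in A$ and $x_2\in A'$.*

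*Proof.* The separators will be level sets of the $2$-Lipschitz function $\psi=t+\delta(z)$. From (5), Lemma 10 and the inequality $s_0^2m-\|z\|^2\le4\sqrt m\,\delta(z)$, we get
$$F_1\le e^{-c_0\psi^2/2},\qquad F_2\le e^{3\sqrt m\,\psi}\max_T\Psi,\qquad F_3\le e^{-(\psi+a)^2/8}.\tag{8}$$

We also need lower bounds. The function $F_1$ attains its maximum $1$ on $T\times\{0\}$, so Lemma 4 gives
$$F_1\ge\exp\{-\mathrm{dist}(\cdot\,,T\times\{0\})^2/2\}.\tag{9}$$
If $z\in T$ and $0\le t\le3\sqrt m$, then everywhere within distance $\sigma_1$ of $(z,t)$,
$$\log F_2\ge\log\Psi(z)+\tfrac32\sqrt m\,t-7\sqrt m\,\sigma_1 .\tag{10}$$
In particular $F_2\ge1$ within distance $\sigma_1$ of $T\times\{3\sqrt m\}$.

*Satisfiable case.* Let
$$A=(T\times\{0\})\cup(\{z_*\}\times[0,3\sqrt m])\cup(T\times\{3\sqrt m\}),$$
and let $A'=\{x_3\}$ and $S=\{\psi=-a/2\}$. Since $\psi\ge0$ on $A$ and $\psi(x_3)=-a$, every path from $A$ to $A'$ meets $S$.

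On the vertical segment, use (10) when $t\ge5\sigma_1$ and (9) otherwise. Near $x_3$, use $F_3$. This gives
$$G\ge e^{-19\sigma_1^2}\ge e^{-c_1a^2/2}\quad\text{on }A_{\sigma_1}\cup A'_{\sigma_1}.$$
On $S_{\sigma_1}$ we have $-3a/4\le\psi\le-a/4$. Also $\beta^2m\le\sqrt m\,a/4$ for large $q$. So (8) and Lemma 10(1) give
$$G\le e^{-c_0a^2/32}+e^{-\sqrt m\,a/2}+e^{-a^2/128}\le3e^{-c_1a^2}\quad\text{on }S_{\sigma_1}.$$

*Unsatisfiable case.* Let $A=[x_1,x_3]$, $A'=\{x_2\}$ and $S=\{\psi=b\}$. Here $\psi\le0$ on $A$ and $\psi(x_2)>b$. By (9) and (10),
$$G\ge e^{-3a^2}\ge e^{-c_1b^2/2}\quad\text{on }A_{\sigma_1}\cup A'_{\sigma_1}.$$
On $S_{\sigma_1}$ we have $b/2\le\psi\le3b/2$. So (8) and Lemma 10(3) give
$$G\le e^{-c_0b^2/8}+e^{-\beta m/4}+e^{-b^2/32}\le3e^{-c_1b^2}\quad\text{on }S_{\sigma_1}.$$

Let $s=a$ in the first case and $s=b$ in the second. By (7), the infimum of $\tilde f$ is at least $\frac14e^{-c_1s^2/2}$, and the supremum is at most $7e^{-c_1s^2}$. By (4), $a^2\ge\xi^2q^2/756$, which is as large as we like. The lemma follows. ∎

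*Proof of Theorem 9.* Draw $n_0=n-3$ independent points from $\nu/|\nu|$ and add the three marked points. Let $f$ be the resulting kernel estimate and put $\tilde f=|\nu|f/n_0$.

We use the Hilbert space sampling bound, as in [9]. The Gaussian kernel is positive definite, so $K(x-Y)=\langle\Phi(x),\Phi(Y)\rangle$ for unit vectors $\Phi(\cdot)$ in a Hilbert space. The empirical mean of $\Phi(Y)$ has mean squared error at most $1/n_0$. By Markov's inequality and (6), with probability $0.99$,
$$\|\tilde f-F\|_\infty\le|\nu|\Big(\frac{10}{\sqrt{n_0}}+\frac3{n_0}\Big)\le e^{-2m}.$$
Rounding the points to within $e^{-10m}$ changes $\tilde f$ by at most $3e^{-3m}$, so (7) holds.

We have $\sigma\le\sqrt{21m}/q^9\le\sigma_1/2$ and $c_1a^2/4\ge2\Delta+1$. There is thus room to attach the rounded marked points to $A$ and $A'$ by short segments, and the resulting sets are $(\sigma,1/2)$ separated.

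In the satisfiable case, a correct tree has a cluster that contains $x_1,x_2$ and omits $x_3$. In the unsatisfiable case, it has a cluster that contains $x_1,x_3$ and omits $x_2$. No tree has both. Likewise, $H(x_1,x_2)-H(x_1,x_3)$ exceeds $2\Delta$ in the first case and is below $-2\Delta$ in the second. Either task therefore decides the formula with probability at least $0.89$.

Building the instance takes time $e^{O(m)}=2^{O(N/\log q)}$. The supposed algorithm takes time $e^{O(cm\log q)}=2^{O(cN)}$. For small $c$ and large $\kappa_0$, this contradicts Assumption 1. ∎

Apart from the marked points, the instance is an i.i.d. sample, and the smoothed population density has the same separated clusters. The sample therefore carries enough information to determine the answer, and the obstacle is computational.

## 5 Samples near a manifold

Let $M\subset\mathbb R^D$ be a compact $d$-dimensional manifold without boundary and with condition number at most $1/\tau$, as in [1]. The algorithm is given $d$ but not $M$.

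**Theorem 12.** *Use the Gaussian kernel with $h\le\tau/(160\sqrt{\log n})$, and suppose every sample point is within $h\sqrt d$ of $M$. Let $\Lambda\ge1$ and $V=C(d+\log\Lambda)$. With probability at least $0.99$, the algorithm in Figure 1 meets the requirement of Definition 2 for all $A,A'$ on which $f\ge\Lambda^{-1}\max f$. Its running time is*
$$\Big(2+\frac{V}{\sigma^2/h^2+\epsilon}\Big)^{CV}\mathrm{poly}(L,1/\epsilon).$$

*Proof.* Let $h=1$ and $W(y)=\sum_ie^{-\|y-X_i\|^2/4}$. We claim that $W\le e^{Cd}\max f$. Note that $\max f\ge1$.

Put $r_*=2\sqrt{\log n}$. If $\sqrt d\ge r_*$, then $W\le n\le e^{d/4}$. So assume $\sqrt d<r_*$. Sample points farther than $r_*$ from $y$ contribute at most $1$ to $W(y)$.

By Lemma 8 of [1], for $x\in M$ and $s\le\tau/8$,
$$2^{-d}v_ds^d\le\mathrm{vol}_d(B(x,s)\cap M)\le2^dv_ds^d ,$$
where $v_d$ is the volume of the unit ball in $\mathbb R^d$.

Let $k\ge1$ satisfy $(k-1)\sqrt d\le r_*$, and project the sample points in $B(y,k\sqrt d)$ onto $M$. The projections lie within $4k\sqrt d$ of any one of them. Since $5k\sqrt d\le\tau/8$, comparing volumes shows that a maximal $\sqrt d$-separated subset of the projections has at most $(40k)^d$ members. So these sample points are covered by $(40k)^d$ balls of radius $3\sqrt d$. Each such ball contains at most $e^{9d/2}\max f$ sample points. Hence
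$$W(y)\le1+\max f\cdot\sum_{k\ge1}\big(40k\,e^{9/2-(k-1)^2/4}\big)^d\le e^{Cd}\max f .$$

If $f(y)\ge\Lambda^{-1}\max f$, Jensen's inequality now gives
$$\mathbb E_y\|X-y\|^2\le4\log\mathbb E_ye^{\|X-y\|^2/4}=4\log\frac{W(y)}{f(y)}\le\frac V4 .$$
By (1), every path in $A$ or $A'$ is $V$-tame. Statement $(*)$ gives the conclusion of Lemma 8 for these paths. The proof finishes as for Theorem 3(a), with the same $r$ and $\eta$. ∎

The instances of Section 4 lie in a flat of dimension $d=2m+1$, and their clusters have $\log\Lambda=O(d)$. Under Assumption 1, a factor $(dh^2/\sigma^2)^{\Omega(d)}$ is therefore needed when $\sigma$ lies between $h$ and a small multiple of $h\sqrt d$.

## 6 Kernels with bounded support

The kernels considered in [1] vanish outside the unit ball. Their radius is $h$, so the relevant ratio is $\kappa=h/\sigma$.

**Theorem 13.** *(a) Let $K(x)$ be a non-negative, non-increasing function of $\|x\|$ that vanishes for $\|x\|>1$, and let $\sigma>0$. A deterministic algorithm returns a tree that is $(\sigma,\epsilon)$ correct for every $\epsilon$, using $n^{C(1+h^2/\sigma^2)}\mathrm{poly}(L)$ operations and evaluations of $f$.*

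*(b) For the ball kernel, Theorem 9(a) holds with $\sigma=h/\kappa$.*

For the ball kernel, under Assumption 1, polynomial time is thus possible when $h/\sigma$ stays bounded and impossible when $h/\sigma\to\infty$.

*Proof of (a).* We may assume $h=1$ and $\sigma\le1$. Let $Z$ be the set of all averages of $k=\lceil324/\sigma^2\rceil$ sample points, with repetitions allowed. Join two points of $Z$ if they are at distance at most $7$. Weight the edge by the minimum of $f$ over a grid on the segment that has spacing at most $\sigma$ and includes the endpoints. Return the single linkage tree, restricted to $\mathbf X$.

Let $A,A'$ be separated by $S$, and put $\lambda=\inf_{A_\sigma\cup A'_\sigma}f>0$. An edge that meets $S$ has a grid point in $S_\sigma$, so its weight is below $\lambda$. It remains to connect any two sample points of $A$ by edges on which $f\ge\lambda$. The same argument applies to $A'$.

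For $y\in A$, let
$$\Theta(y)=\{p:\langle y-p,X_i-p\rangle\le0\text{ whenever }\|X_i-y\|\le2\}.$$
This is an intersection of balls, so it is convex, and it contains $y$.

We claim that $f\ge\lambda$ on the convex set $\Theta(y)_{\sigma/3}$. Take $p\in\Theta(y)$ and $\|v\|\le\sigma/3$. If $p=y$, then $p+v\in A_\sigma$. Otherwise put
$$e=\frac{y-p}{\|y-p\|},\qquad s=\|y-p\|+\frac{2\sigma}3,\qquad y'=p+v+se .$$
Then $\|y'-y\|\le\sigma$. Any $X_i$ that contributes to $f(y')$ is within $2$ of $y$, so $\langle p+v-X_i,e\rangle\ge-\sigma/3$. Consequently
$$\|y'-X_i\|^2-\|p+v-X_i\|^2\ge s(s-2\sigma/3)\ge0 .$$
Hence $f(p+v)\ge f(y')\ge\lambda$, as claimed.

Now choose points $y_0,\dots,y_J$ along a path in $A$ between the two sample points, including both ends, at spacing at most $\sigma/6$. Let $Q_j$ be the convex hull of the sample points within $3$ of $y_j$. It is nonempty because $f(y_j)>0$. Let $p_j$ be the projection of $y_j$ onto $Q_j$.

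Write $p_j$ as a convex combination and average $k$ independent draws from it. The mean squared error is at most $9/k$, so some $z_j\in Z$ is within $\sigma/6$ of $p_j$.

Both $Q_j$ and $Q_{j+1}$ contain all sample points within $2$ of $y_j$. The projections of $y_j$ onto them therefore lie in $\Theta(y_j)$. Projection is $1$-Lipschitz, so $z_j$ and $z_{j+1}$ both lie in $\Theta(y_j)_{\sigma/3}$. The chain $y_0,z_0,\dots,z_J,y_J$ has edges of length at most $7$, and $f\ge\lambda$ along all of them. ∎

*Proof of (b).* We imitate the Gaussian kernel by balls of random radius, and realize each radius with a private coordinate. Use the construction of Section 4 and set $h^2=20m$.

For $i\le n_0$, draw $Y_i$ from $\nu/|\nu|$, and independently let $E_i$ be the minimum of $h^2/2$ and a standard exponential variable. The sample consists of the marked points and the points
$$(Y_i,\alpha_ie_i)\in\mathbb R^{2m+1}\times\mathbb R^{n_0},\qquad\alpha_i=\sqrt{h^2-2E_i},$$
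where $e_i$ is the $i$th coordinate vector. The $i$th point contributes to $f(x,w)$ exactly when
$$\|x-Y_i\|^2+\|w\|^2\le2E_i+2\alpha_iw_i .$$

We verify (7) for $\tilde f=|\nu|f/n_0$. If $\|w\|>3h$, then $f=0$ and $G\le e^{-m}$. Otherwise $|2\alpha_iw_i|\le1/2$ for all but $144h^4$ indices. Up to these indices and the marked points, $f(x,w)$ lies between the two counts
$$N_\pm=\#\{i:\|x-Y_i\|^2+\|w\|^2\le2E_i\pm1\}.$$
This remains true after rounding the sample to within $e^{-10m}$.

The exponential tail gives
$$\frac{|\nu|}{n_0}\mathbb EN_+\le e^{1/2}G,\qquad\frac{|\nu|}{n_0}\mathbb EN_-\ge e^{-1/2}G-|\nu|e^{-10m}.$$
The counted events are half-spaces in the variable $(Y_i,\|Y_i\|^2-2E_i)\in\mathbb R^{2m+2}$. By the Vapnik–Chervonenkis inequality, with probability $0.99$,
$$|N_\pm-\mathbb EN_\pm|\le C\sqrt{mn_0\log n_0}\quad\text{for all }(x,w).$$
Together with (6), this proves (7).

We have $\sigma=h/\kappa\le\sigma_1/2$ and $L\le n^3$. Lemma 11 and the rest of the proof of Theorem 9(a) now apply. ∎

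## 7 Additional proofs

### 7.1 Implementation of Figure 1

*Edge weights.* A segment may be exponentially long in $L$, so we cannot place a grid on all of it. Parametrize it by arc length $s$, and let
$$\phi_0(s)=\max_i\big(-\|z(s)-X_i\|^2/2\big).$$
Then $\phi_0\le\phi\le\phi_0+\log n$. The graph of $\phi_0$ consists of at most $n$ parabolic arcs with second derivative $-1$, so its minimum $t_0$ on the segment is explicit.

The minimum of $\phi$ is attained where $t_0\le\phi_0\le t_0+\log n$. That set is a union of at most $2n$ intervals, each of length at most $\sqrt{2\log n}$. Cut them into pieces of length at most $\sqrt\eta$. On a piece starting at $s_1$, the function $\phi+(s-s_1)^2/2$ is convex and exceeds $\phi$ by at most $\eta/2$. Minimizing these convex functions gives an admissible weight in polynomial time.

*Precision.* Each $u_l$ is an explicit function of the pair $(i,j)$ and the discrete draws. The equation for $z$ is a strongly convex minimization, by Lemma 5. Its solution can be found to any number of bits in polynomial time, for instance by the ellipsoid method. The same is then true of the probabilities $w_z(i)$.

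The discrete choices can therefore be simulated with negligible error in total variation. A slight increase in the number of repetitions absorbs this error. The proof of Lemma 6 leaves a margin of at least $\min\{r/6,3\sqrt V\}$ inside each ball, which absorbs the rounding of $Z$.

### 7.2 Proof of (5)

Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function $J_0$. The classical product formula is
$$I_0(2s)=\prod_{k\ge1}(1+4s^2/j_k^2)=1+s^2+O(s^4).$$
It shows that $u\mapsto\chi(\sqrt u)$ has strictly negative second derivative and has slope $1/2$ at $0$.

Since $I_0(2s)$ is the average of $e^{2s\cos\theta}$ over $\theta$, we also have $\chi'(s)\le2-s$. So $\chi$ has a unique maximizer $s_0\in(0,2]$, and $\chi''(s_0)<0$. The ratio $(\chi(s_0)-\chi(s))/(s-s_0)^2$ extends to a positive continuous function on $[0,\infty)$, and it tends to $1/2$ at infinity. Its infimum is the required $c_0$. ∎

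## 8 Discussion

The salience scale $\sigma$ was introduced to measure the statistical difficulty of density clustering. The results above show that it also measures the computational difficulty. Under Gap-ETH, for both the Gaussian kernel and the ball kernel, polynomial time ends where $\sigma$ ceases to be comparable to the radius of the kernel. For the Gaussian kernel we have also found the order of the exponent beyond that point. The constants in our exponents are large, and we have not tried to make the algorithms practical.

Three questions remain open here. For the ball kernel, the exponent is known only to lie between the orders $\log\kappa$ and $\kappa^2$. For Gaussian merge heights, our bounds match down to $\Delta=(\log n)^{-O(1)}$ and not for smaller errors. Finally, the lower bound concerns merges and says nothing about the mode. It would be interesting to know whether, at constant accuracy, the top of the tree is strictly easier to find than its branch points.
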